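# Sharp Limits on Causal Influence in Federated Edge Inference under Arbitrary Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that infer a hypothesis from streaming data through a fusion center that replies only to the agents that have just transmitted. Kayaalp, İnan, Koivunen and Sayed expressed the causal impact of an agent in this protocol through the participation rates, assuming that participation is independent across agents and over time. We determine how far the impact can move when the other agents keep their rates but follow an arbitrary schedule. For $K$ equally weighted and equally informative agents with rate $p$, the exponent governing the impact is multiplied by a factor between $e^{-(1-p)}$ and $(1-p)K+O(1)$, and both ends are attained asymptotically. Without intervention, we find the exact set of attainable learning rates for all weights, rates and likelihoods. We also show that the ranking of the reciprocal and broadcast protocols depends on the schedule and on where the information lies, and not on the strength of the misinformation.

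## I. Introduction

Devices at the edge of a network often observe a common phenomenon that none of them can identify alone. A fusion center (FC) can combine their beliefs, but a faulty or hostile device can then affect the joint decision. To assess this risk, one needs to know how much a single device can change the outcome.

The work [1] answers this question causally, by fixing the belief of one agent and measuring the resulting shift at the FC. It allows the observations of different agents to be dependent. Their transmissions, however, are modeled as independent coin flips. In many systems the transmission times have common causes too, as two examples illustrate.

**Application 1 (Duty-cycled sensors).** Battery-powered sensors may wake up together or in staggered slots. Both designs give each sensor the same participation rate, and the operator wants to know which one better contains a faulty sensor.

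**Application 2 (Vehicles leaving a tunnel).** Vehicles lose coverage together, keep collecting data, and reconnect one after another. The operator wants a guarantee that holds for every order of reconnection. ∎

### A. Contributions

- We characterize the weights that the symmetric (reciprocal) protocol can place on the agents' data. This gives the exact range of learning rates for prescribed participation rates (Theorem 1).
- We prove a lower bound on the causal impact for all weights, rates and likelihoods. A schedule matches its exponent up to a factor $1+\pi_mp_m$, where $\pi_m$ and $p_m$ are the weight and rate of the intervened agent (Theorem 2).
- We prove asymptotically sharp bounds in the opposite direction (Theorem 3), and we bound the protection that can be sustained at all times (Theorem 4).
- We compare the symmetric and asymmetric protocols under arbitrary schedules, and correct the comparison made in [1] (Corollary 1).

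Section II reviews earlier work. Sections III and IV describe the protocols and the causal measure. Section V states the results, and Section VI evaluates them on an example.

## II. Related Work

### A. Causal influence estimation

The influence measure we use was introduced in [2], within the interventional framework of [3]. The closest work is [1], which proposed the two asynchronous protocols and analyzed them under independent Bernoulli participation. We ask for the range of effects compatible with given marginal rates, in the spirit of partial identification [4]. We are not aware of earlier bounds of this kind for these protocols.

### B. Cooperative inference

The synchronous architecture comes from [5] and is an instance of non-Bayesian social learning [6], [7]. For time-varying directed graphs, [8] guarantees each node a weight of at least $\eta^{nB}/n$. Here $n$ is the number of nodes, $\eta$ bounds the positive combination weights from below, and $B$ is the connectivity window. For the symmetric protocol we obtain sharp bounds that involve no such window. Time-varying aggregation rules are studied in [9], and bursty links in decentralized model training are studied in [10].

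Three of our tools have precedents. Running an averaging process backward in time is a standard duality, which [11] uses to optimize over sequences of pairwise averages. Those moves conserve mass, whereas a round of the symmetric protocol can erase what the FC has stored. The randomization in Lemma 2 follows the linear programming treatment of secretary problems [12]. The use of rearrangement to control a linear filter in Appendix D is in the spirit of [13].

**Notation.** Boldface marks random log-ratios and observations. For a set or list $S$ of agents, $\pi(S)=\sum_{k\in S}\pi_k$, and $\mathbb 1_S$ is its indicator vector. A tilde marks a variable under intervention.

## III. Federated Inference

### A. Two Communication Protocols

There are $K\ge2$ agents with weights $\pi_k>0$ that sum to one. The hypothesis set is finite, and $\theta^\circ$ is the true hypothesis. The observations $\boldsymbol\xi_{k,i}$ are i.i.d. over rounds $i$ and may be dependent across agents $k$. We fix a wrong hypothesis $\theta$, omit it from the notation, and set

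$$\boldsymbol x_{k,i}=\log\frac{L_k(\boldsymbol\xi_{k,i}\mid\theta^\circ)}{L_k(\boldsymbol\xi_{k,i}\mid\theta)},\qquad d_k=\mathbb E\,\boldsymbol x_{k,i}.$$

The Kullback–Leibler divergences $d_k\ge0$ are assumed finite, so $\boldsymbol x_{k,i}$ is integrable.

In each round every agent applies Bayes' rule, and the agents in a set $S_i$ transmit their beliefs. The FC takes the $\pi$-weighted geometric average, using its own previous belief in place of each missing one.

Let $\boldsymbol\lambda_i$ be the FC's log-belief ratio of $\theta^\circ$ to $\theta$. Let $\boldsymbol\lambda_{k,i}$ be the ratio that agent $k$ carries into round $i+1$. All ratios start from a common finite value $\lambda_0$. The *symmetric* protocol of [1] is

$$\begin{aligned}\boldsymbol\lambda_i&=(1-\pi(S_i))\boldsymbol\lambda_{i-1}+\sum_{k\in S_i}\pi_k(\boldsymbol\lambda_{k,i-1}+\boldsymbol x_{k,i}),\\ \boldsymbol\lambda_{k,i}&=\begin{cases}\boldsymbol\lambda_i,&k\in S_i,\\ \boldsymbol\lambda_{k,i-1}+\boldsymbol x_{k,i},&k\notin S_i.\end{cases}\end{aligned}\tag{1}$$

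In the *asymmetric* protocol the FC broadcasts, so $\boldsymbol\lambda_{k,i}=\boldsymbol\lambda_i$ for every $k$. Results concern the symmetric protocol unless stated otherwise.

### B. Arbitrary Participation

Let $\mathcal K$ be the set of agents that are not intervened upon. Without intervention it contains all agents. A *schedule* is a deterministic sequence of sets $S_i\subseteq\mathcal K$. A round is *full* if $S_i=\mathcal K$ and *empty* if $S_i=\emptyset$. Let $G_N-1$ be the longest run of silent rounds of any agent of $\mathcal K$ among the first $N$ rounds.

**Assumption 1 (Participation rates).** Each agent $k\in\mathcal K$ transmits with a limiting frequency $p_k\in[0,1]$, and $G_N=o(N)$. ∎

The second condition is automatic when all $p_k$ are positive. All schedules below satisfy Assumption 1. Sums over agents run over $\mathcal K$, and we write

$$\Pi=\sum_k\pi_k,\qquad \rho=\sum_k\pi_kd_k,\qquad \bar s=\sum_k\pi_kp_k,\qquad \pi_{\max}=\max_{k\in\mathcal K}\pi_k .$$

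## IV. Causal Influence

We intervene on agent $m$ exactly as in [1]. Its belief is fixed at a positive probability vector $\mu_m$. It transmits in each round with probability $p_m>0$, independently of everything else. Thus $\Pi=1-\pi_m$. Put

$$c=\log\frac{\mu_m(\theta^\circ)}{\mu_m(\theta)},\qquad \epsilon=\pi_mp_m,\qquad v_i=\mathbb E\widetilde{\boldsymbol\lambda}_i-c,\qquad v_{k,i}=\mathbb E\widetilde{\boldsymbol\lambda}_{k,i}-c .$$

Including agent $m$ in (1) and taking expectations gives

$$\begin{aligned}v_i&=(1-\pi(S_i)-\epsilon)v_{i-1}+\sum_{k\in S_i}\pi_k(v_{k,i-1}+d_k),\\ v_{k,i}&=\begin{cases}v_i,&k\in S_i,\\ v_{k,i-1}+d_k,&k\notin S_i.\end{cases}\end{aligned}\tag{2}$$

The causal impact of [1], [2] is

$$C_m=1-\Big(1+\sum_{\theta\ne\theta^\circ}e^{-\widetilde\lambda_\infty(\theta)}\Big)^{-1},$$

where $\widetilde\lambda_\infty$ is the limiting expected log-belief ratio. Under a general schedule $v_i$ may oscillate, so we use its time average, which equals the limit whenever the limit exists.

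Assume $\rho>0$, so that some other agent is informative. We define the *schedule gain* by

$$\gamma_N=\frac{\epsilon}{\rho N}\sum_{i=0}^{N-1}v_i,\qquad \underline\gamma=\liminf_N\gamma_N,\qquad \overline\gamma=\limsup_N\gamma_N .$$

When the two limits agree we write $\gamma$, and then

$$\widetilde\lambda_\infty=c+\gamma\,\frac{\rho}{\pi_mp_m}.\tag{3}$$

A larger gain means a smaller causal impact. For independent Bernoulli participation, [1, Theorem 4] states that

$$\gamma_{\rm iid}=\frac1\rho\sum_k\frac{\pi_kd_k}{1-\pi_k(1-p_k)}\in\Big[1,\frac1{1-\pi_{\max}}\Big].\tag{4}$$

So the gain is close to one when all weights are small. The question is how far from one it can be for other schedules with the same rates.

Remark 1 in Appendix A shows that our bounds on the gain also cover random schedules. It also shows that our examples can be made stationary, so that no time averaging is needed.

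## V. Theoretical Results

The extremal behavior is described by a finite family of vectors. Let $\sigma$ be an ordered list of distinct agents of $\mathcal K$, possibly empty. Its *sweep vector* has $y^\sigma_k=1$ for $k\notin\sigma$, and

$$1-y_k^\sigma=\Pi-\pi_k-\sum_{\ell\text{ before }k\text{ in }\sigma}\pi_\ell(1-y^\sigma_\ell),\qquad k\in\sigma.\tag{5}$$

By induction, $\pi_k\le y_k^\sigma\le1$. For a set $S$ disjoint from $\sigma$, let $y^{\sigma,S}$ be $y^\sigma$ with every entry in $S$ replaced by $1-\sum_{k\notin S}\pi_ky_k^\sigma$. For a rate vector $p$, define the polytope

$$\mathcal Y(p)=\Big\{y:\ (y,p)\in\operatorname{conv}\{(y^{\sigma,S},\mathbb 1_S):\sigma\cap S=\emptyset\}\Big\}.$$

We begin with the system before intervention.

**Theorem 1 (Pre-intervention).** For every schedule with rates $p$, almost surely all limit points of $\boldsymbol\lambda_N/N$ lie in the interval

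$$\Big\{\sum_k\pi_kd_ky_k:\ y\in\mathcal Y(p)\Big\}.\tag{6}$$

Every point of (6) is the almost sure limit for some schedule with rates $p$. If all $d_k$ equal $d$, the left endpoint of (6) lies between $d\,h(\bar s)$ and $d\,(h(\bar s)+2\pi_{\max})$, where

$$h(s)=s^2+(1-s)e^{s-1}\ge1/e .$$

*Proof.* Appendix B. ∎

Since $y_k^{\sigma,S}\ge\pi_k$, the learning rate is always at least $\sum_k\pi_k^2d_k$. Hence the truth is learned under every schedule, provided each wrong hypothesis has some $d_k>0$. Equally informative agents always retain a fraction $1/e$ of the synchronous rate, and no larger constant is valid.

We now turn to the intervention. The next result limits how much scheduling can reduce the causal impact. Let

$$\beta=\frac1\rho\sum_k\pi_kd_k(1-p_k)$$

be the share of the information that agents collect in silent rounds.

**Theorem 2 (Smallest causal impact).** Every schedule satisfies

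$$\overline\gamma\le1+(1+\epsilon)\,\beta\,\frac{1-\pi_m}{\pi_m}.\tag{7}$$

For every rate vector there is a schedule, not depending on the likelihoods, with

$$\gamma=1+\beta\,\frac{1-\pi_m}{\pi_m}.\tag{8}$$

*Proof.* Appendix C. ∎

**Theorem 3 (Largest causal impact).**

(a) Every schedule satisfies

$$\underline\gamma\ge\gamma_{\min}\triangleq\min_\sigma\frac1\rho\sum_k\pi_kd_ky_k^\sigma .$$

If the rates are not prescribed, some schedule has $\overline\gamma\le\gamma_{\min}+5\sqrt\epsilon$.

(b) Suppose that the agents of $\mathcal K$ have equal $d_k$. Then every schedule satisfies

$$\underline\gamma\ge\exp\Big\{-\sum_k\pi_k(1-p_k)\Big\}.\tag{9}$$

For every rate vector, some schedule has $\overline\gamma$ within $2\pi_{\max}+5\sqrt\epsilon$ of this bound.

*Proof.* Appendix D. ∎

For uniform weights, equal informativeness and a common rate $p$, the two theorems give, for every $p_m>0$,

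$$\inf_{\text{schedules}}\underline\gamma=e^{-(1-p)}+O(K^{-1/2}),\qquad \sup_{\text{schedules}}\overline\gamma=(1-p)K+O(1).\tag{10}$$

For fixed $p<1$, $p_m$ and divergences, scheduling can therefore lower $C_m$ from $e^{-\Theta(K)}$ to $e^{-\Theta(K^2)}$, and no further. It can never raise $C_m$ above $e^{-\Theta(K)}$.

Both extremes come from one mechanism. A full round gives little weight to the FC's previous belief, so it erases most of what is stored only at the FC.

- If agent $m$ has been transmitting alone, the erased content is misinformation.
- If the other agents have just transmitted one at a time, they have overwritten their own evidence with the FC's replies. The erased content is then that evidence.

The schedule behind (8) works through occasional periods in which $v_i$ is very large. The gain that can be maintained in every round is smaller.

**Theorem 4 (Sustained protection).** Every schedule satisfies

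$$\frac\epsilon\rho\,\liminf_{i\to\infty}v_i\le\frac1{\pi_m+\bar s}.\tag{11}$$

If every $P$-th round is full and the others are empty, the left side is at least $(1-\epsilon)^{P-1}$ times the right side.

*Proof.* Appendix E. ∎

In Application 1, waking the sensors together is thus nearly optimal in this sense whenever $P\epsilon$ is small. We finish by comparing the two protocols.

**Corollary 1 (Comparison of the protocols).** The asymmetric protocol has gain $1-\beta$ under every schedule. Moreover, for every $\mu_m$:

(a) The symmetric gain is at least $1-\beta$ under independent Bernoulli participation. If the agents of $\mathcal K$ have equal $d_k$, this holds under every schedule.

(b) Let $K\ge3$, with uniform weights and all rates, including $p_m$, equal to $1/2$. If exactly one agent of $\mathcal K$ is informative, a schedule of period two has symmetric gain $7/(2K+1)$, while the asymmetric gain is $1/2$.

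*Proof.* In the asymmetric protocol, $v_i=(1-\epsilon)v_{i-1}+\sum_{k\in S_i}\pi_kd_k$. This sequence is bounded, and averaging over $i$ gives $\rho\gamma=\sum_k\pi_kp_kd_k$.

The first claim of (a) follows from (4). For equal $d_k$, the bound (9) equals $e^{-\Pi\beta}\ge1-\beta$.

For (b), let the informative agent, with divergence $d$, transmit in odd rounds. Let the remaining agents of $\mathcal K$ transmit in even rounds. By Remark 1, $v_i$ converges to a periodic orbit with values $a$ in odd rounds and $b$ in even rounds. By (2),

$$a=\Big(1-\frac3{2K}\Big)b+\frac{a+2d}K,\qquad b=\frac{3a}{2K}+\Big(1-\frac2K\Big)b .$$

Hence $(a,b)=(16d,12d)/(2K+1)$. Dividing their mean by $\rho/\epsilon=2d$ gives the claim. ∎

Corollary 1 disagrees with Theorem 3 and Corollary 1 of the May 2024 version of [1], which find the symmetric protocol more vulnerable under strong misinformation. The proof there multiplies the FC's previous log-belief ratio by $1-\pi_m$ in every round. That factor should apply only when agent $m$ transmits, so its mean is $1-\pi_mp_m$. As a check, if all other agents are uninformative, the FC's ratio converges to $c$, whereas the formula in [1] gives $p_mc$. After this correction, $c$ enters both protocols as in (3), and there is no misinformation threshold. Formula (4) is unaffected.

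## VI. Numerical Illustration

Consider two hypotheses, a uniform intervened belief, and $K=100$ agents with uniform weights and all rates equal to $1/2$. Let $\rho=0.0099$, so that $C_m=1/(1+e^{1.98\gamma})$. The entries below are rounded evaluations of the formulas, not simulations.

| Protocol and schedule | Information | $\gamma$ | $C_m$ |
|---|---|---|---|
| Symmetric, Corollary 1(b) | one agent | 0.035 | 0.48 |
| Asymmetric, any schedule | any | 0.5 | 0.27 |
| Symmetric, bound (9) | equal | $\ge0.609$ | $\le0.231$ |
| Symmetric, independent [1] | any | 1.005 | 0.12 |
| Symmetric, Theorem 4 with $P=2$ | any | 1.985 | 0.019 |
| Symmetric, schedule of (8) | any | 50.5 | about $e^{-100}$ |

By (7), no schedule has gain above $50.75$. Each agent transmits equally often in every row.

## VII. Conclusion

Participation rates do not determine causal influence in the symmetric protocol. For homogeneous agents they confine the gain to the range (10), which is asymptotically sharp. The reciprocal protocol is then at least as resistant as broadcasting. When information is concentrated in one agent, its gain can instead be smaller by a factor of order $K$.

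Two cases remain open. When the $d_k$ are unequal and the rates are also prescribed, Theorem 3(a) is valid but need not be tight. We have also not treated schedules that react to the data or to the transmissions of the intervened agent.

## Appendix A: A Backward Recursion

Throughout the appendices, the model parameters are fixed in all $O(\cdot)$ and $o(\cdot)$ terms. We write $s_j=\pi(S_j)$, and $\epsilon=0$ when there is no intervention.

Fix a horizon $N$ and nonnegative terminal values $z_{N+1}$ and $y_{k,N+1}$. For $j=N,\dots,1$, define

$$\begin{aligned}M_j&=z_{j+1}+\sum_{k\in S_j}\pi_ky_{k,j+1},\qquad z_j=(1-s_j-\epsilon)M_j+\epsilon,\\ y_{k,j}&=\begin{cases}M_j,&k\in S_j,\\ y_{k,j+1},&k\notin S_j.\end{cases}\end{aligned}\tag{12}$$

We call $y_{k,j}$ the *level* of agent $k$. All these quantities are nonnegative, since $s_j+\epsilon\le1$. Put

$$T_j=z_{j+1}+\sum_k\pi_ky_{k,j+1},\qquad u_j=\sum_{k\notin S_j}\pi_ky_{k,j}.$$

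Then (12) gives

$$M_j=T_j-u_j,\qquad T_{j-1}=T_j+\epsilon(1-M_j).\tag{13}$$

Let $\Phi_j=z_{j+1}v_j+\sum_k\pi_ky_{k,j+1}v_{k,j}$. Substituting (2),

$$\Phi_j=M_jv_j+\sum_{k\notin S_j}\pi_ky_{k,j}(v_{k,j-1}+d_k)=\Phi_{j-1}-\epsilon v_{j-1}+\sum_k\pi_kd_ky_{k,j}.\tag{14}$$

**Lemma 1 (Weight of a sweep).** For every list $\sigma$,

$$\Pi e^{-\pi(\sigma)}\le\sum_k\pi_ky^\sigma_k\le\Pi\big(e^{-\pi(\sigma)}+\pi_{\max}\big).$$

*Proof.* Let $F\in[0,1]$ denote the sum. It equals $\Pi$ for the empty list. By (5), appending agent $k$ changes it to $F'=(1-\pi_k)F+\pi_k^2$. Since $1-x\le e^{-x}\le1-x+x^2$ for $x\ge0$,

$$e^{-\pi_k}F\le F'\le e^{-\pi_k}F+\pi_k^2 .$$

Iterate, and use $\sum_k\pi_k^2\le\Pi\pi_{\max}$. ∎

**Lemma 2 (Decomposition into sweeps).** Run (12) with $\epsilon=0$, $T_N=1$ and terminal levels in $[0,1]$. Then all levels lie in $[0,1]$. Fix $j$, and suppose that each agent either transmits in $[j,N]$ or has terminal level one. Then, for every $A\subseteq\mathcal K$, the vector $(y_{k,j})_{k\in A}$ is a convex combination of the vectors $(y_k^\sigma)_{k\in A}$ with $\sigma\subseteq A$.

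*Proof.* By (13), $T$ is constantly one and $M=1-u$. The first claim follows by backward induction.

Let $\tau_k$ be the first transmission of agent $k$ in $[j,N]$, or $N+1$ if there is none. Order $A$ so that $\ell\prec k$ implies $\tau_\ell\ge\tau_k$. Put $f_k=1-y_{k,j}$. We claim that

$$0\le f_k\le U_k(f)\triangleq\Pi-\pi_k-\sum_{\ell\prec k}\pi_\ell f_\ell,\qquad k\in A.\tag{15}$$

If $\tau_k=N+1$, then $f_k=0\le U_k(f)$. Otherwise put $\tau=\tau_k$, so that $f_k=u_\tau=\sum_{\ell\notin S_\tau}\pi_\ell y_{\ell,\tau}$. In this sum:

- Agent $k$ contributes nothing.
- An agent $\ell\prec k$ either belongs to $S_\tau$ or is silent throughout $[j,\tau]$. In both cases it contributes at most $\pi_\ell(1-f_\ell)$.
- Any other agent $\ell$ contributes at most $\pi_\ell$.

This proves (15).

Now form a random list $\sigma$, ordered by $\prec$, by including each $k\in A$ independently with probability $f_k/U_k(f)$, where $0/0=0$. By (5), $f^\sigma=1-y^\sigma$ satisfies $f_k^\sigma=\mathbb 1\{k\in\sigma\}\,U_k(f^\sigma)$. The function $U_k$ is affine and involves only the predecessors of $k$. Induction along $\prec$ therefore gives $\mathbb Ef_k^\sigma=f_k$. ∎

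**Lemma 3 (Levels under intervention).** Let $\epsilon=\pi_mp_m$ and $R=1/\pi_m$. Take $z_{N+1}=\pi_m$ and $y_{k,N+1}=1$, so that $T_N=1$.

(i) All levels lie in $[0,R]$, $M_j\le T_j\le R$, and $R-T_{j-1}\ge(1-\epsilon)(R-T_j)$.

(ii) $\displaystyle\rho\gamma_N=\frac1N\sum_{j=1}^N\sum_k\pi_kd_ky_{k,j}+O(G_N/N)$.

(iii) On a run of rounds with the same set $S_j$, the value $u_j=u$ is constant, and

$$T_{j-1}-u-1=(1-\epsilon)(T_j-u-1).$$

In particular, $\sum_j|M_j-1|\le R/\epsilon$ over the run.

*Proof.* (i) Suppose that $T_j$ and all $y_{k,j+1}$ are at most $R$. Then $M_j\le T_j\le R$, and $u_j\le\Pi R=R-1$ gives $1-M_j\le R-T_j$. By (13), $R-T_{j-1}\ge(1-\epsilon)(R-T_j)\ge0$. This completes the backward induction.

(ii) For $i\le N$, we have $v_{k,i-1}+d_k=v_\tau+(i-\tau)d_k$, where $\tau$ is the last transmission of $k$ before $i$, or zero. Here $i-\tau\le G_N$. So (2) yields

$$|v_i|\le(1-\epsilon)\max_{\tau<i}|v_\tau|+\rho G_N,\qquad\text{hence}\qquad |v_i|\le\max\{|v_0|,\rho G_N/\epsilon\}.\tag{16}$$

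Thus $\Phi_0$ and $\Phi_N$ are $O(G_N)$. Sum (14) over $j$.

(iii) Silent agents keep their levels. Apply (13) and $|M_j-1|\le R$. ∎

**Remark 1 (Random and periodic schedules).** By (2), all $v_i$ and $v_{k,i}$ are at least $-|v_0|$. Summing (14) then bounds $\gamma_N$ uniformly over $N$ and over schedules. Consider a random schedule that is independent of the data and of agent $m$, and that satisfies Assumption 1 almost surely with rates $p$. By Fatou's lemma, the bounds of Theorems 2 and 3 hold for it.

For a periodic schedule, one period of (2) is a contraction with factor $1-\epsilon$ in the maximum norm. So $v_i$ converges to a periodic orbit. With a uniformly random phase, participation is stationary and $\mathbb E\widetilde{\boldsymbol\lambda}_i$ converges to (3) in the ordinary sense.

Finally, repeat the first $N$ rounds of any schedule periodically, for large $N$. Then (16) holds at all times with $2G_N$ in place of $G_N$. Summing (14) over one period shows that the new gain is $\gamma_N+O(G_N/N)$. Stationary schedules therefore approach the rates and gains of all our examples.

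**Epoch schedules.** Our constructions share one form. Take a probability distribution on finitely many *types*, each of which specifies a set $S$ and a *tail*. Fix a sequence of types with these limiting frequencies. Epoch $n$ consists of $n$ *main rounds* with the set $S$ of its type, followed by a tail of $O(n^{2/3})$ rounds that includes a full round.

Then $G_N=O(\sqrt N)$. The tails and the last incomplete epoch occupy $o(N)$ of the first $N$ rounds. By summation by parts, the main rounds of each type occupy a fraction tending to the probability of that type. So Assumption 1 holds with $p_k=\mathbb P(k\in S)$.

## Appendix B: Proof of Theorem 1

Here $\Pi=1$ and $\epsilon=0$. The computation (14) applies pathwise to (1), with $\boldsymbol x_{k,j}$ in place of $d_k$. With $z_{N+1}=1$ and $y_{k,N+1}=0$, it gives

$$\boldsymbol\lambda_N=\lambda_0+\sum_{j=1}^N\sum_k\pi_ky_{k,j}\boldsymbol x_{k,j}.$$

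The levels depend on $N$, but they are deterministic and lie in $[0,1]$. It follows that $N^{-1}\sum_jy_{k,j}(\boldsymbol x_{k,j}-d_k)\to0$ almost surely. Indeed, truncate $\boldsymbol x_{k,j}$ at a threshold $Q$. The centered bounded part tends to zero by Hoeffding's inequality and the Borel–Cantelli lemma. By the strong law, the absolute value of the rest has upper limit at most $2\mathbb E[|\boldsymbol x_{k,1}|;|\boldsymbol x_{k,1}|>Q]$, which vanishes as $Q\to\infty$. Therefore, almost surely,

$$\frac{\boldsymbol\lambda_N}N=\sum_k\pi_kd_k\,\frac1N\sum_{j=1}^Ny_{k,j}+o(1).\tag{17}$$

*Necessity.* For $j\le N-G_N$, apply Lemma 2 with $A=\mathcal K\setminus S_j$. The levels in $S_j$ equal $1-u_j$, which is affine in the levels in $A$. So the whole level vector is a convex combination of the vectors $y^{\sigma,S_j}$. The average of $\mathbb 1_{S_j}$ tends to $p$. Hence every limit point of the averaged level vector lies in $\mathcal Y(p)$.

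*Attainment.* Write a point of $\mathcal Y(p)$ as a mixture of pairs $(\sigma,S)$, and use these pairs as types. In the tail, the agents of $\sigma$ transmit one per round in reverse order, and then a full round follows.

Read backward, the full round sets all levels to one. The single transmissions then produce $y^\sigma$, because $1-M_j=u_j$ is exactly (5). Every main round has level vector $y^{\sigma,S}$. Now apply (17).

*Equal informativeness.* With $s=\pi(S)$,

$$\sum_k\pi_ky_k^{\sigma,S}=s+(1-s)\Big(\sum_k\pi_ky_k^\sigma-s\Big).$$

By Lemma 1 this is at least $h(s)$. It is at most $h(s)+\pi_{\max}$ when $\sigma$ lists the whole complement of $S$. On $[0,1]$,

$$h'(s)=s(2-e^{s-1})\ge0,\qquad h''(s)=2-(1+s)e^{s-1}\in[0,2].$$

Jensen's inequality gives the lower bound, and $h\ge h(0)=1/e$.

For the upper bound, put each agent $k$ in $S$ independently with probability $p_k$, and let $\sigma$ list the rest. The variance of $\pi(S)$ is at most $\pi_{\max}/4$. So $\mathbb Eh(\pi(S))\le h(\bar s)+\pi_{\max}/4$. ∎

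## Appendix C: Proof of Theorem 2

### A. The bound

Use the levels of Lemma 3. By (13), $\epsilon\sum_j(1-M_j)=T_0-T_N$ is bounded, so the average of $M_j$ tends to one.

Fix an agent $k$. When it transmits, $y_{k,j}=M_j$. Consider a maximal run of $\nu$ silent rounds followed by a transmission at time $\tau\le N$. During the run its level is $y=M_\tau$. Since $T_\tau\ge y$ and $y\le R$,

$$T_{\tau-1}=T_\tau+\epsilon(1-y)\ge y-\epsilon(R-1).$$

By (13) and Lemma 3(i),

$$\sum_{j=\tau-\nu}^{\tau-1}(1-M_j)=\frac{T_{\tau-\nu-1}-T_{\tau-1}}\epsilon\le\frac{1-(1-\epsilon)^\nu}{\epsilon}(R-T_{\tau-1})\le\nu(R-T_{\tau-1}).$$

Adding $\nu(y-1)$ gives

$$\sum_{j=\tau-\nu}^{\tau-1}(y_{k,j}-M_j)\le\nu(1+\epsilon)(R-1).$$

A final silent run ending at $N$ contributes $O(G_N)$. So the average level of agent $k$ is at most $1+(1-p_k)(1+\epsilon)(R-1)+o(1)$. Lemma 3(ii) gives (7).

### B. The construction

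Take any distribution of $S$ with marginals $p_k$. With $J=\lceil n^{1/3}\rceil$, the tail of epoch $n$ consists of $J$ repetitions of one full round followed by $J$ empty rounds.

Let $y$ be the common level set by one of these full rounds, and $y'$ the level set by the preceding one. On the empty rounds between them, $u=\Pi y$. In a full round $M_j=T_j$, so Lemma 3(iii) gives $|y'-\Pi y-1|\le R(1-\epsilon)^J$. Since $R=\Pi R+1$,

$$0\le R-y'\le\Pi(R-y)+R(1-\epsilon)^J .$$

The first full round of the tail therefore sets all levels within $R\Pi^{J-1}+R^2(1-\epsilon)^J$ of $R$. This error tends to zero as $n\to\infty$.

In the main rounds, agents outside $S$ keep this level. Agents in $S$ have average level $1+O(1/n)$, by Lemma 3(iii). So the average level of agent $k$ tends to $p_k+(1-p_k)R$, and Lemma 3(ii) gives (8). ∎

## Appendix D: Proof of Theorem 3

### A. The bounds

Use the levels of Lemma 3. Let a superscript $0$ denote the solution of (12) with the same agents, schedule and terminal values, but with $\epsilon$ replaced by zero. Then $M_j^0\le1$, and Lemma 2 applies to this solution at every $j$.

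If $z_{j+1}\ge z^0_{j+1}$ and $y_{k,j+1}\ge y^0_{k,j+1}$ for all $k$, then $M_j\ge M_j^0$, and

$$z_j\ge(1-s_j-\epsilon)M^0_j+\epsilon\ge(1-s_j)M_j^0=z_j^0 .$$

By backward induction, $y_{k,j}\ge y^0_{k,j}$ throughout. Lemma 2 with $A=\mathcal K$ and Lemma 3(ii) now give the bound in (a).

For (b), take $A=\mathcal K\setminus S_j$. For $\sigma\subseteq A$ we have $\sum_{k\in A}\pi_ky_k^\sigma=\sum_k\pi_ky_k^\sigma-s_j$. Lemmas 1 and 2 therefore yield

$$u_j\ge u_j^0\ge g_j\triangleq\Pi e^{s_j-\Pi}-s_j .$$

The number $g_j$ lies in $[0,1]$ and is a nonincreasing function of $s_j\in[0,\Pi]$.

Put $t_j=T_j-1$. By (13), $t_N=0$ and $t_{j-1}=(1-\epsilon)t_j+\epsilon u_j$. Hence

$$t_j\ge\sum_{r=1}^{N-j}\epsilon(1-\epsilon)^{r-1}g_{j+r}.$$

The sequences $(s_j)$ and $(g_j)$ are oppositely ordered. By the rearrangement inequality, a cyclic shift of $(g_j)$ cannot decrease $\sum_js_jg_j$. Dropping the terms that wrap around gives

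$$\sum_{j=1}^{N-r}s_jg_{j+r}\ge\sum_{j=1}^Ns_jg_j-r .$$

This also holds trivially for $r\ge N$. Multiplying by $\epsilon(1-\epsilon)^{r-1}$ and summing over $r\ge1$ gives $\sum_js_jt_j\ge\sum_js_jg_j-1/\epsilon$.

Finally,

$$\sum_k\pi_ky_{k,j}=u_j+s_jM_j=s_j+(1-s_j)u_j+s_jt_j .$$

Consequently,

$$\sum_{j=1}^N\sum_k\pi_ky_{k,j}\ge\sum_{j=1}^N(s_j+g_j)-\frac1\epsilon=\Pi\sum_{j=1}^Ne^{s_j-\Pi}-\frac1\epsilon .$$

If all $d_k$ equal $d$, then $\rho=\Pi d$. Lemma 3(ii) and Jensen's inequality give $\underline\gamma\ge e^{\bar s-\Pi}$, which is (9).

### B. The construction

A type is a pair $(\sigma,S)$ with $\sigma$ disjoint from $S$. Cut $\sigma$ greedily into consecutive blocks $B_1,\dots,B_q$, opening a new block whenever the next agent would raise the current block's weight above $\sqrt\epsilon$. Each block is a singleton or has weight at most $\sqrt\epsilon$. Any two consecutive blocks have total weight above $\sqrt\epsilon$, so $q-1\le2/\sqrt\epsilon$.

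In the tail of epoch $n$, the blocks $B_q,\dots,B_1$ transmit one per round, followed by $\lceil\sqrt n\rceil$ full rounds.

Read backward, the full rounds bring $T$ and all levels to $1+o(1)$, by Lemma 3(iii) with $u=0$. The next $q$ steps are fixed affine maps. Up to an error $o(1)$, we may therefore compute them starting from $T=1$ and all levels equal to one.

In these $q$ rounds, (13) and $0\le M\le T$ give $1\le T\le1+2\sqrt\epsilon$. In particular, all levels are at most $3$. Let $y_k$ denote the resulting levels, and let $\prec$ be the order of $\sigma$. For $k\in B_r$, the identity $M=T-u$ in the round of $B_r$ reads

$$1-y_k=\Pi-\pi_k-\sum_{\ell\prec k}\pi_\ell(1-y_\ell)-\eta_k,$$

where

$$\eta_k=T-1+\sum_{\ell\in B_r,\ \ell\prec k}\pi_\ell y_\ell+\sum_{\ell\in B_r,\ \ell\succ k}\pi_\ell\ \in[0,5\sqrt\epsilon].$$

Comparing with (5), the differences $\Delta_k=y_k-y_k^\sigma$ satisfy $\Delta_k=\eta_k-D_k$, where $D_k=\sum_{\ell\prec k}\pi_\ell\Delta_\ell$. This partial sum starts at zero, and its next value is $(1-\pi_k)D_k+\pi_k\eta_k$. So it stays nonnegative, and $y_k\le y_k^\sigma+5\sqrt\epsilon$.

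In the main rounds, agents outside $S$ keep their levels. Agents in $S$ have average level tending to $1=y_k^\sigma$, by Lemma 3(iii). Lemma 3(ii) gives

$$\overline\gamma\le\frac1\rho\,\mathbb E\sum_k\pi_kd_ky_k^\sigma+5\sqrt\epsilon,\tag{18}$$

where the expectation is over types.

For (a), use the single type with $S=\emptyset$ and a minimizing $\sigma$.

For (b), put each agent $k$ in $S$ independently with probability $p_k$, and let $\sigma$ list the rest. By Lemma 1, the first term of (18) is at most $\mathbb Ee^{\pi(S)-\Pi}+\pi_{\max}$. The variance of $\pi(S)$ is at most $\pi_{\max}/4$, so Taylor's theorem gives $\mathbb Ee^{\pi(S)-\Pi}\le e^{\bar s-\Pi}+\pi_{\max}/8$. ∎

## Appendix E: Proof of Theorem 4

Define $\Phi^0_j$ by pairing the solution of (2) with the values $z^0$ and $y^0$ of Appendix D. The computation in (14) now gives

$$\Phi_j^0=\Phi^0_{j-1}-\epsilon M_j^0v_{j-1}+\sum_k\pi_kd_ky^0_{k,j}.$$

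The levels $y^0_{k,j}$ are at most one. Summing and using (16),

$$\epsilon\sum_{j=1}^NM_j^0v_{j-1}\le N\rho+o(N).$$

Also $M_j^0=1-u_j^0\in[\pi_m+s_j,1]$. If $v_i\ge v>0$ for all large $i$, it follows that $\epsilon v(\pi_m+\bar s)\le\rho$. This proves (11).

For the schedule of period $P$, we have $\bar s=\Pi/P$. Put $\kappa=(1-\epsilon)^{P-1}$. On the limiting orbit, let $v^*$ be the value after a full round. By (2),

$$v^*=(\pi_m-\epsilon)\kappa v^*+\Pi v^*+P\rho .$$

Using $1-\kappa\le(P-1)\epsilon$ and $\kappa\le1$,

$$v^*=\frac{P\rho}{\pi_m(1-\kappa)+\epsilon\kappa}\ge\frac{P\rho}{\epsilon\,(\pi_m(P-1)+1)}=\frac{\rho}{\epsilon(\pi_m+\bar s)}.$$

The smallest value on the orbit is $\kappa v^*$, which proves the second claim. ∎
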